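# HALVINGBANK: ADAPTIVE MEASUREMENT HELPS EXACTLY UP TO THE GREEDY RATIO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many entries of a frozen $N\times K$ utility table must be read to select a bank of $B$ workflows, with no model of the table. For $2\le B\le K/2$ and $N\gtrsim B\log(eK/B)$, additive regret $\varepsilon$ costs $\Theta(K\min\{N,\,B\log(eK/B)/\varepsilon^2\})$ reads. In the worst case, no adaptive rule beats reading random full rows by more than a constant factor. Approximate selection has a sharp threshold at the greedy ratio $\rho_B=1-(1-1/B)^B$. Suppose the optimum is at least $1/2$ and $K$ is polynomially larger than $B$. Every fixed ratio below $\rho_B$ then costs $\Theta(KB)$ reads, attained by an efficient procedure, HalvingBank. Every fixed ratio between $\rho_B$ and one costs $\Theta(KB\log K)$ reads, even with unlimited computation. Outcome-independent acquisition pays the larger cost on both sides. The two main lower bounds hide complementary workflows whose individual scores look ordinary.

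## 1 INTRODUCTION

A workflow bank is useful when its members succeed on different queries. Finding such members requires executing candidates, and a dense table costs $NK$ executions. SparseBank (Anonymous, 2026) proposes measuring a small part of the table and inferring the rest. Its guarantees assume an exact or uniformly accurate linear model. Its real-task studies use frozen tables for which that model is not established. Its lower bound concerns routing inside a known bank and leaves the difficulty of bank selection open.

We ask what sparse measurement can guarantee on the frozen table itself. The best bounds we know for additive regret $\varepsilon$ are $O(KB\log(eK/B)/\varepsilon^2)$ and $\Omega(K/\varepsilon^2)$ (Neoh et al., 2026). For $B=1$, adaptively discarding weak candidates removes the logarithm (Even-Dar et al., 2006). One might expect the same for banks.

Our contribution is to locate where this expectation fails (Table 1). Adaptivity removes the logarithm for approximation ratios below the greedy guarantee. It saves only a constant factor above that guarantee, and only a constant factor for additive regret at every bank size $2\le B\le K/2$.

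Table 1: **Adaptivity changes the order of the budget only below the greedy ratio.** Entries are matching upper and lower bounds for $B\ge2$ and large $N$. Section 5 gives the conditions.

| Target | Outcome-independent | Adaptive |
|---|---|---|
| Fixed ratio $0<\rho<\rho_B$ | $KB\log K$ | $KB$ |
| Fixed ratio $\rho_B<\rho<1$ | $KB\log K$ | $KB\log K$ |
| Additive regret $\varepsilon$ | $KB\log(eK/B)/\varepsilon^2$ | $KB\log(eK/B)/\varepsilon^2$ |

## 2 RELATED WORK

**Workflow banks and portfolios.** FlowBank curates workflows by their average best-in-bank utility (Yuan et al., 2026). Stouras et al. (2026) run greedy for this objective on $O(B\log K/\varepsilon^2)$ fully evaluated queries. The closest work is Neoh et al. (2026), who count individual evaluations. They prove the full-row upper bound and the $\Omega(K/\varepsilon^2)$ lower bound for $B=1$, and they obtain instance-dependent savings for greedy. Our lower bounds transfer to their model of sampled tasks, because uniform row sampling simulates it.

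**Greedy selection.** The ratio $\rho_B$ is due to Nemhauser et al. (1978). Its limit $1-1/e$ is a known barrier for value queries (Nemhauser & Wolsey, 1978) and, unless P = NP, for polynomial time (Feige, 1998). Our barrier concerns reading the input. HalvingBank combines stochastic greedy (Mirzasoleiman et al., 2015) with median elimination (Even-Dar et al., 2006). Best-arm routines inside greedy also appear in Singla et al. (2016).

**Hidden correlations.** Our hard tables generalize the light bulb problem (Valiant, 1988). Castro et al. (2014) study adaptive detection of Gaussian correlations; their adaptive lower bound has no logarithmic factor. One of our proofs uses the low-degree likelihood ratio (Hopkins, 2018; Kunisky et al., 2019). It usually serves as evidence of computational hardness, but here it gives an unconditional bound on adaptive reads. The other proof uses soft covering with a doubly exponential tail, an idea from wiretap channels (Goldfeld et al., 2016).

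## 3 PROBLEM FORMULATION

An unknown table $U\in[0,1]^{N\times K}$ records the utility of each workflow on each query. Query weights are uniform and workflow costs are zero. Let $\mathcal S_B$ contain the nonempty subsets of $[K]$ of size at most $B$, and define

$$F(S)=\frac1N\sum_{i=1}^N\max_{k\in S}U_{ik},\qquad F^\star=\max_{S\in\mathcal S_B}F(S).$$

For binary tables this is maximum coverage. Throughout,

$$H=B\log(eK/B),\qquad \rho_B=1-(1-1/B)^B .$$

A *procedure with budget $m$* reads at most $m$ entries and returns $\widehat S\in\mathcal S_B$. It may randomize, revisit rows, use all earlier answers, and compute without limit. It is *outcome-independent* if it chooses all entries before reading any. SparseBank's samplers have this form when their features are fixed independently of $U$.

The *bank regret* is $F^\star-F(\widehat S)$. If the procedure also returns a route $\widehat r:[N]\to\widehat S$, its *routed regret* is $F^\star-N^{-1}\sum_iU_{i,\widehat r(i)}$.

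For $0<\rho<1$, let $Q_{\rm ad}(\rho)$ be the least budget that achieves $F(\widehat S)\ge\rho F^\star$ with probability at least $2/3$ on every table with $F^\star\ge1/2$. Define $Q_{\rm ind}(\rho)$ likewise for outcome-independent procedures. Some lower limit on $F^\star$ is needed, since otherwise the table could have a single nonzero entry.

## 4 HALVINGBANK

### 4.1 QUERY POOL

Fix $0<\delta\le1/3$ and $0<\varepsilon\le1$. Draw a pool of $n=\lceil4H/(\delta\varepsilon)\rceil$ rows uniformly with replacement, without reading them. Let $\widetilde F$ be the bank objective averaged over this pool. Empty maxima are zero.

### 4.2 GREEDY STEPS BY HALVING

Let $a$ be the smallest power of two that is at least $(K/B)\log(1/\delta)$. Set $n_0=\lceil800B/(\delta\varepsilon)\rceil$. Start from $S=\emptyset$ and repeat the following steps $B$ times.

1. Draw a list of $a$ workflows uniformly with replacement.
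2. In round $\ell=0,1,\dots,\log_2a-1$, draw $n_\ell=\lceil n_0(3/2)^\ell\rceil$ pool rows uniformly with replacement. Score each remaining candidate $k$ by its average of $(U_{ik}-\max_{j\in S}U_{ij})_+$ on these rows. Keep the better half of the list.
3. Add the surviving workflow to $S$ and read its entries on the whole pool.

Step 3 makes the current bank's utility known on every pool row. Each term of a score therefore costs at most one read.

## 5 THEORY

We first determine the cost of additive regret, then locate the threshold for approximation. Appendix A contains all proofs. The letters $c,C$ denote positive universal constants, and a subscript indicates dependence on a parameter.

**Theorem 1** (Minimax bank regret)**.** *Let $2\le B\le K/2$ and $KH\le m\le cNK$. Every procedure with budget $m$ has, on some binary table, bank regret at least*

$$c\sqrt{KH/m}$$

*with probability at least $1/20$. Conversely, reading $\lfloor m/K\rfloor$ random full rows and returning their best bank gives expected bank regret at most $\sqrt{KH/m}$ on every table.*

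The upper bound is standard. For the lower bound, we plant a bank whose two halves each look random but complement one another. We then show that the likelihood ratio of a short adaptive run is controlled by its low-degree part. That part is small even on the full table.

**Corollary 2** (Bank and route budgets)**.** *Let $2\le B\le K/2$, $N\ge CH$, and $0<\varepsilon\le c$. The least budgets guaranteeing expected bank regret and expected routed regret at most $\varepsilon$ are, respectively,*

$$\Theta\!\left(K\min\{N,H/\varepsilon^2\}\right)\qquad\text{and}\qquad\Theta\!\left(NB+K\min\{N,H/\varepsilon^2\}\right).$$

In particular, when $CH\le N\le H/\varepsilon^2$, a constant fraction of the table must be read. Relaxing the target to the greedy ratio changes the answer.

**Theorem 3** (Guarantee below the greedy ratio)**.** *For all $N$ and $1\le B\le K$, HalvingBank reads $O\big(KB\log(1/\delta)/(\delta\varepsilon)\big)$ entries and satisfies*

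$$\mathbb E F(\widehat S)\ge(\rho_B-3\delta)F^\star-\varepsilon .$$

This budget has no $\log K$ factor. The next result shows that no larger ratio admits such a budget.

**Theorem 4** (Lower bound above the greedy ratio)**.** *Let $0<\delta<1/4$, $B\ge2$, $K\ge C_\delta B^7$, and $N\ge C_\delta H$. Each of the following tasks on binary tables needs budget at least $c\,\delta^2KB\log K$ for success probability $2/3$:*

1. *distinguishing $F^\star\ge1-\delta$ from $F^\star\le\rho_B$;*
2. *returning a bank with $F(\widehat S)>\rho_B$, given that $F^\star\ge1-\delta$.*

The first task concerns certification: even ruling out a much better bank has this cost. The proof plants workflows that nearly partition the queries, then removes them one at a time without the procedure noticing.

**Corollary 5** (Adaptivity threshold)**.** *Under the assumptions of Theorem 4, let $\delta\le\rho\le1-\delta$. Then $Q_{\rm ind}(\rho)=\Theta_\delta(KB\log K)$, and*

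$$Q_{\rm ad}(\rho)=\begin{cases}\Theta_\delta(KB),&\rho\le\rho_B-\delta,\\ \Theta_\delta(KB\log K),&\rho\ge\rho_B+\delta.\end{cases}$$

The threshold is $3/4$ for two workflows and $19/27$ for three. It tends to $1-1/e$ as $B$ grows.

## 6 LIMITATIONS

The bounds are worst-case. Informative features or large gaps can reduce the cost on particular tables. The constants are not optimized, and the lower bounds give no useful numerical statement about SparseBank's $100\times8$ tables. We report no experiments.

Theorem 1 covers all $2\le B\le K/2$, but Theorem 4 requires $K\ge C_\delta B^7$. We do not establish the threshold for smaller $K$ or the budget at exactly $\rho=\rho_B$. The upper bounds concern the frozen table rather than the mean utility of fresh executions.

## 7 CONCLUSION

Adaptive measurement approaches the greedy guarantee with $O(B)$ reads per workflow on average. Exceeding that guarantee, or reaching small additive regret, costs as much in order as evaluating every workflow on a sample of queries. A larger guaranteed saving must come from assumptions about the table.

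## AI USE STATEMENT

An AI system developed the results and wrote this paper. The proofs have not been machine-checked.

## A COMPLETE PROOFS AND TECHNICAL DETAILS

### A.1 Notation and standard inequalities

Logarithms are natural. We use $|\mathcal S_B|\le e^H$ and $1\le H\le K$. Each lower bound draws a random table. We may therefore assume that the procedure is deterministic and never reads an entry twice. Unless stated otherwise, we set $q=\lfloor K/B\rfloor$ and form $B$ groups of $q$ workflows. Unused workflows have utility zero.

For independent $Z_1,\dots,Z_n\in[0,1]$, each tail of $\sum_iw_i(Z_i-\mathbb EZ_i)$ at distance $t$ has probability at most $\exp(-2t^2/\sum_iw_i^2)$. If their average $\bar Z$ has mean $\mu$, its tail beyond $b$ has probability at most $e^{-n\,\mathrm{kl}(b,\mu)}$ (Hoeffding, 1963). The binary relative entropy $\mathrm{kl}(b,\mu)$ is at least $b\log(b/(e\mu))$ and at least $(\sqrt b-\sqrt\mu)^2$. Hence

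$$\mathbb P(\bar Z\ge b)\le(e\mu/b)^{bn}\qquad(b\ge\mu),\tag{1}$$

$$\mathbb P\big(\pm(\sqrt{\bar Z}-\sqrt\mu)\ge t\big)\le e^{-nt^2}\qquad\text{for either sign}.\tag{2}$$

Suppose two laws $P,P_0$ of a run differ only in the answers to at most $t$ reads. Suppose each such answer has conditional $\chi^2$-divergence at most $\chi$. The likelihood ratio then has second moment at most $(1+\chi)^t$ under $P_0$. Cauchy–Schwarz gives

$$P(A)\le e^{\chi t/2}\sqrt{P_0(A)}.\tag{3}$$

### A.2 Minimax bank regret

Fix the universal constants

$$C_1=10^5,\qquad \phi=\frac1{96C_1^2\log(4C_1)},\qquad q_0=(4C_1)^{32C_1}.$$

Choose $0<f\le\phi$ with $(ef/\phi)^\phi\le10^{-4}$. The main construction assumes $q\ge q_0$. We treat bounded $q$ at the end.

**Hard family.** Set

$$g=\lfloor B/2\rfloor,\quad n=\Big\lceil\frac m{fg^2q}\Big\rceil,\quad M=gn,\quad \gamma=\sqrt{\frac{C_1\log q}{n}},\quad \Gamma=g\log q .$$

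Then $\gamma^2M=C_1\Gamma$ and $B\le3g$. Since $m\ge KH\ge4g^2q\log q$, we have $\gamma\le1/4$.

Call $g$ groups *keys* and $g$ other groups *specialists*. If $B$ is odd, the last group is idle. The base table has $M$ *main rows* and, for each of the $B$ groups, $n$ *private rows*. A private row is one on its own group and zero elsewhere. The idle group is zero on main rows.

Under the reference law $P_0$, all of the following variables are independent. For each main row $i$, draw two uniform indices from $[g]$, and let $\mathcal J_i$ be the set they form. For $j\in[g]$ and $k\in[q]$, draw $X_{ijk}\sim\mathrm{Ber}(1/2)$ and $Y_{ijk}\sim\mathrm{Ber}(p)$, where $p=1/(2g)$. Key $(j,k)$ has entry $X_{ijk}\mathbf 1\{j\in\mathcal J_i\}$. Specialist $(j,k)$ has entry $Y_{ijk}$.

Let $\pi=(1-p)^g\in[1/2,e^{-1/2}]$. For $u,v\in[q]^g$, define

$$\sigma_i(v)=\prod_{j\in\mathcal J_i}(1-2X_{ijv_j}),\qquad h_i(u)=\pi-\prod_{j=1}^g(1-Y_{iju_j}).$$

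Both have mean zero under $P_0$ and magnitude at most one. Draw $u,v$ independently and uniformly, and draw the table from the law

$$\frac{dP_{u,v}}{dP_0}=\prod_{i=1}^M\big(1+\gamma\sigma_i(v)h_i(u)\big).$$

Given $u,v$, rows remain independent. The key entries alone have their reference law, as do the specialist entries alone.

For a bank $S$, let $T(S)$ contain the first member of $S$ in each group. If $S$ misses a group, use that group's first workflow. Let $u(S)\in[q]^g$ list the specialists in $T(S)$.

**Lemma 6** (Good banks identify the specialists)**.** *With $P_{u,v}$-probability at least $3/4$, every bank $S$ for which $u(S)$ agrees with $u$ in at most $g/2$ coordinates covers at least $\gamma M/80$ fewer rows than the best bank.*

*Proof.* Each workflow covers at most $M/g=n$ main rows in expectation. If $S$ misses $t$ groups, passing to $T(S)$ removes at most $t$ workflows and gains $tn$ private rows. Thus it does not decrease expected coverage.

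Consider a bank with one workflow per group, with specialists $u'$ and keys $v'$. Let $\beta$ be the fraction of coordinates where $u'$ agrees with $u$. In a fixed main row, let $E$ and $E'$ indicate that all its keys and all its specialists fail, respectively. Put $\kappa=\mathbb E_0E$, which is at least $1/4$ and does not depend on $v'$.

We have $0\le\mathbb E_0[\sigma_i(v)E]\le\kappa$, with upper equality when $v'=v$. Convexity in $\beta$ gives

$$0\ge\mathbb E_0[h_i(u)E']=-\pi^2(\pi^{-\beta}-1)\ge-\pi(1-\pi)\beta .$$

The row is therefore uncovered with probability at least $\kappa\pi-\gamma\kappa\pi(1-\pi)\beta$. Equality holds for the planted bank $(u,v)$. Since $\pi(1-\pi)\ge1/5$, a bank with $\beta\le1/2$ loses at least $\gamma M/40$ rows in expectation.

The groups contain at most $(eq)^B\le q^{6g}$ banks. By Hoeffding's inequality, each bank's coverage is within $\gamma M/160$ of its mean except with probability $2q^{-7g}$. A union bound finishes the proof. □

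**Lemma 7** (Low-degree control of adaptive reads)**.** *Fix $u$ and call the $Mg$ entries $Y_{iju_j}$ designated. Reveal all $\mathcal J_i$ and $X_{ijk}$ for free. Stop the procedure when it halts or completes $R=\lceil\phi Mg\rceil$ designated reads. Every event $A$ determined by the stopped run satisfies*

$$\mathbb E_vP_{u,v}(A)\le3^g\sqrt{P_0(A)}.$$

*Proof.* Write $h_i=h_i(u)$. For complex $z$, expand

$$\Lambda_v(z)=\prod_i\big(1+z\gamma\sigma_i(v)h_i\big)=\sum_{\ell=0}^Mz^\ell\Lambda_{v,\ell}.$$

The likelihood ratio is $\Lambda_v(1)$. We split it at degree $D=\lceil6\gamma^2R/g\rceil$. All norms are in $L^2(P_0)$.

*High degrees.* Let $\mathcal F_t$ be the information after $t$ reads, and let $\mathcal F$ be the information at stopping. Under $P_0$, given $\mathcal F_t$, the unread specialist entries remain independent $\mathrm{Ber}(p)$ variables. Hence

$$\mathbb E_0[\Lambda_v(z)\mid\mathcal F_t]=\prod_i\big(1+z\gamma\sigma_i(v)h_{i,t}\big),$$

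where $h_{i,t}$ is $h_i$ with each unread entry replaced by $p$. This martingale starts at one and changes only at designated reads. Such a read changes one $h_{i,t}$ by a conditionally centered increment of variance at most $p$.

If $|z|=2$, every factor has modulus at least $1/2$. A designated read therefore multiplies the conditional expected squared modulus by at most $1+16\gamma^2p=1+8\gamma^2/g$. There are at most $R$ such reads, so

$$\big\|\mathbb E_0[\Lambda_v(z)\mid\mathcal F]\big\|^2\le e^{8\gamma^2R/g}.$$

Averaging over the circle $|z|=2$ gives $\sum_\ell4^\ell\|\mathbb E_0[\Lambda_{v,\ell}\mid\mathcal F]\|^2\le e^{8\gamma^2R/g}$. Consequently

$$\Big\|\sum_{\ell>D}\mathbb E_0[\Lambda_{v,\ell}\mid\mathcal F]\Big\|\le2^{-D}e^{4\gamma^2R/g}\le1.\tag{4}$$

*Low degrees.* Let $v'$ be an independent copy of $v$, and let $\beta$ be their fraction of agreeing coordinates. Given $\mathcal J_i$, the mean of $\sigma_i(v)\sigma_i(v')$ is one if $v,v'$ agree on $\mathcal J_i$, and zero otherwise. Thus $\mathbb E_0[\sigma_i(v)\sigma_i(v')]=\beta^2$. Products over different sets of rows are orthogonal, so

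$$\Big\|\mathbb E_v\sum_{\ell\le D}\Lambda_{v,\ell}\Big\|^2\le\mathbb E_{v,v'}\sum_{\ell\le D}\binom M\ell(\gamma^2\beta^2)^\ell\le\mathbb E_{v,v'}\sum_{\ell\le D}\frac{(C_1\Gamma\beta^2)^\ell}{\ell!}.$$

We claim that the last sum is at most $e^{\beta\Gamma/2}$. This is immediate when $\beta\le1/(2C_1)$. Otherwise, bound the sum by $(4C_1)^De^{\beta\Gamma/4}$. Since $D\le6\phi C_1\Gamma+2$, the choices of $\phi$ and $q_0$ give

$$D\log(4C_1)\le\frac{\Gamma}{8C_1}\le\frac{\beta\Gamma}4,$$

which proves the claim. Now $\beta g\sim\mathrm{Bin}(g,1/q)$, and therefore

$$\Big\|\mathbb E_v\sum_{\ell\le D}\Lambda_{v,\ell}\Big\|^2\le\mathbb E\,q^{\beta g/2}\le(1+q^{-1/2})^g\le2^g.\tag{5}$$

Finally, $\mathbb E_vP_{u,v}(A)=\mathbb E_0[\mathbf 1_A\mathbb E_v\Lambda_v(1)]$. Since $A\in\mathcal F$, we may replace the high-degree part by its conditional expectation given $\mathcal F$. Cauchy–Schwarz with (4) and (5) gives the bound $(1+2^{g/2})\sqrt{P_0(A)}\le3^g\sqrt{P_0(A)}$. □

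*Proof of Theorem 1.* **Upper bound.** Let $\widehat F$ be the objective on $\lfloor m/K\rfloor\ge m/(2K)$ independent uniform rows, and let $\widehat S$ maximize it. Then $\mathbb E\widehat F(\widehat S)\ge F^\star$. The sub-Gaussian maximal inequality gives

$$\mathbb E[F^\star-F(\widehat S)]\le\mathbb E\max_{S\in\mathcal S_B}\big(\widehat F(S)-F(S)\big)\le\sqrt{\frac H{2\lfloor m/K\rfloor}}\le\sqrt{\frac{KH}m}.$$

**Lower bound for $q\ge q_0$.** We have $n\le2m/(fg^2q)$ and $K\le5gq$. The base table thus has $N_0=M+Bn\le4M\le40m/(fK)$ rows, and $N_0\le N$ when $c$ is small. Repeat each row $\lfloor N/N_0\rfloor$ times and fill the rest with zeros. Every base row then has the same weight, at least $1/(8M)$. A procedure for this table can be simulated on the base table with no additional reads.

Let $A_u$ be the event that the procedure completes $R$ designated reads, or halts earlier with $u(\widehat S)$ agreeing with $u$ in more than $g/2$ coordinates. This event is determined by the stopped run.

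Under $P_0$, the unstopped run is independent of $u$. Condition on that run. The fractions of main rows read in the $g$ designated columns are independent variables in $[0,1]$. Their average has mean at most $m/(Mgq)\le f$. The $g$ agreement indicators are independent with mean $1/q$. Two applications of (1) give

$$\mathbb E_uP_0(A_u)\le(ef/\phi)^{\phi g}+(2e/q)^{g/2}\le2\cdot10^{-4g}.$$

Lemma 7 and Jensen's inequality yield $\mathbb E_{u,v}P_{u,v}(A_u)\le\sqrt2\,(0.03)^g<1/4$. By Lemma 6, the regret is at least $\gamma/640$ with probability at least $1/2$. Finally, $\gamma^2\ge C_1fg^2q\log q/(2m)$, which is at least a universal constant times $KH/m$.

**Lower bound for $q<q_0$.** Here $KH=O(B^2)$. Use $B$ pairs of workflows and plant one uniformly chosen member of each pair. Set $\gamma=B/(4\sqrt m)\le1$. Given the planted members, all entries in the $N$ rows are independent. They are zero with probability $e^{-(1+\gamma)/B}$ for planted workflows and $e^{-1/B}$ for the others. Let $P_0$ use the latter probability for all $2B$ workflows.

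A read has $\chi^2$-divergence at most $(\gamma/B)^2/(e^{1/B}-1)\le\gamma^2/B$. Under $P_0$, the output contains at least $3B/4$ planted workflows with probability at most $e^{-B/8}$. By (3) and Jensen's inequality, the true probability is at most $e^{B/32-B/16}<0.94$.

A bank with at most $3B/4$ planted members has expected value at most $1-e^{-1-3\gamma/4}$. This is at least $\gamma/30$ below the planted bank's expected value $1-e^{-1-\gamma}$. Moreover, $N\gamma^2\ge B/(16cq_0)$. For small $c$, all of the at most $4^B$ banks are within $\gamma/90$ of their means with probability at least $0.99$. The regret is then at least $\gamma/90$ with probability at least $1/20$. □

### A.3 Bank and route budgets

*Proof of Corollary 2.* For the upper bounds, read either $\lceil H/\varepsilon^2\rceil$ random full rows or the whole table. Reading the selected bank on all rows costs at most $NB$ more and makes routed regret equal bank regret.

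For the bank lower bound, apply Theorem 1 with $m=\lfloor c'K\min\{N,H/\varepsilon^2\}\rfloor$ for a small constant $c'$. The assumptions on $N$ and $\varepsilon$ ensure $m\ge KH$. This bound also applies to routed regret.

It remains to show that routing needs $\Omega(NB)$ reads. Give each row a single one, placed independently and uniformly among the first $B$ workflows. Then $F^\star=1$, and we may assume all reads lie in these columns. Call a row resolved if its one is found or it receives at least $B/2$ reads.

At most $2m/B$ rows receive that many reads. A read in an unresolved row finds the one with conditional probability at most $2/B$. Thus at most $4m/B$ rows are resolved in expectation. An unresolved row has at least two equally likely positions for its one, so its route fails with probability at least $1/2$. If $m\le NB/8$, expected routed regret is at least $1/4$. □

### A.4 Analysis of HalvingBank

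For $x,y,d\ge0$ with $y\ge x-d$, we have

$$y^2\ge x^2-2xd\ge(1-\delta)x^2-d^2/\delta.\tag{6}$$

**Lemma 8** (One halving tournament)**.** *Condition on the pool, the current bank $S$, and the candidate list $A$. Let $\Delta_k=\widetilde F(S\cup\{k\})-\widetilde F(S)$. The survivor $\widehat k$ satisfies*

$$\mathbb E\Delta_{\widehat k}\ge(1-\delta)\max_{k\in A}\Delta_k-\frac{400}{\delta n_0}.$$

*Proof.* Let $d_\ell$ be the decrease of the largest remaining $\sqrt{\Delta_k}$ in round $\ell$. Measure estimation errors on this square-root scale. If $d_\ell>2t$, either a fixed best candidate is underestimated by at least $t$, or every survivor is overestimated by at least $t$.

By (2), the first event has probability at most $e^{-n_\ell t^2}$. By (2) and Markov's inequality, the second has probability at most $2e^{-n_\ell t^2}$. Independence between candidates is not needed. Integration gives $\mathbb Ed_\ell^2\le12/n_\ell$, and Minkowski's inequality gives

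$$\mathbb E\Big(\sum_\ell d_\ell\Big)^2\le\frac{12}{n_0(1-\sqrt{2/3})^2}\le\frac{400}{n_0}.$$

Apply (6). □

*Proof of Theorem 3.* Each greedy step reads at most $n+\sum_\ell a2^{-\ell}n_\ell\le n+8an_0$ entries. Multiplying by $B$ and using $H\le K$ gives the budget.

Let $S^\star$ be an optimal bank for $F$, padded to size $B$. The list meets $S^\star$ with probability at least $1-(1-B/K)^a\ge1-\delta$. Its first member in $S^\star$ is then uniform on $S^\star$. Also, $\sum_{k\in S^\star}\Delta_k\ge(\widetilde F(S^\star)-\widetilde F(S))_+$. By Lemma 8, a step has conditional expected gain at least

$$\frac{1-2\delta}B\big(\widetilde F(S^\star)-\widetilde F(S)\big)-\frac\varepsilon{2B}.$$

Iterating and using $\mathbb E\widetilde F(S^\star)=F^\star$ yields

$$\mathbb E\widetilde F(\widehat S)\ge\Big[1-\Big(1-\frac{1-2\delta}B\Big)^B\Big]F^\star-\frac\varepsilon2\ge(\rho_B-2\delta)F^\star-\frac\varepsilon2 .$$

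Let $d=\max_{S\in\mathcal S_B}\big(\widetilde F(S)^{1/2}-F(S)^{1/2}\big)_+$. By (2), $\mathbb P(d>t)\le e^{H-nt^2}$. Hence $\mathbb Ed^2\le(H+1)/n\le\delta\varepsilon/2$. Now (6) gives $\mathbb EF(\widehat S)\ge(1-\delta)\mathbb E\widetilde F(\widehat S)-\varepsilon/2$, which proves the claim. □

### A.5 Lower bound above the greedy ratio

**Hard family.** Set

$$p=\frac{1-\delta/2}B,\quad n=\Big\lceil\frac{36(H+5)}{\delta^2}\Big\rceil,\quad R=\frac{\delta^2B^2\log q}{128},\quad\eta=\frac1{100B^2}.$$

For large $C_\delta$ we have $n\le N$, $q\ge B^6$, and $R\ge B+1$. Use $n$ base rows, repeated cyclically to fill the table. Each base row has weight at most $2/n$. It suffices to count reads of the base table.

Draw labels $v\in[q]^B$ uniformly. Independently assign each base row to owner $j$ with probability $p$ for each $j\in[B]$. With the remaining probability $\delta/2$, the row has no owner. For $I\subseteq[B]$, define a joint law $P_I$ of $v$ and the table as follows. If $j\in I$, column $(j,v_j)$ indicates the rows owned by $j$. All other entries in the groups are independent $\mathrm{Ber}(p)$ variables. A single planted column looks ordinary, so $P_{\{j\}}=P_\emptyset$.

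Under $P_{[B]}$, the planted bank has mean value $1-\delta/2$. Under $P_\emptyset$, every bank has mean value at most

$$1-(1-p)^B\le\rho_B-\tfrac\delta2(1-1/B)^{B-1}\le\rho_B-\delta/6 .$$

Hoeffding's inequality and a union bound give

$$P_{[B]}(F^\star\ge1-\delta)\ge0.99,\qquad P_\emptyset(F^\star\le\rho_B)\ge0.99.\tag{7}$$

Give a read *charge* $1$ if its answer is zero, and charge $B+1$ if its answer is one. Let $W_j(t)$ be the total charge in column $(j,v_j)$ after $t$ reads. Let $\tau_I$ be the first time that $\sum_{j\in I}W_j(t)\ge R$, or the halting time if this never occurs. Two properties will be used:

$$\sum_{j\in I}W_j(\tau_I)\le2R,\qquad \tau_I\le\tau_{I'}\ \text{ for }I'\subseteq I.\tag{8}$$

**Lemma 9** (Removing one planted workflow)**.** *Let $j\in I$ and $I'=I\setminus\{j\}$. Consider the labels other than $v_j$ together with the run up to $\tau_{I'}$. Their laws under $P_I$ and $P_{I'}$ are within total variation distance $2\eta$.*

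*Proof.* Condition on the labels other than $v_j$. Call the planted columns indexed by $I'$ hidden. Reveal all other entries for free, including the columns $x_1,\dots,x_q$ of group $j$. Under both laws, the revealed group entries are independent $\mathrm{Ber}(p)$ variables and are independent of $v_j$.

Given these entries, the stopped procedure is a decision tree on the hidden entries. Each possible leaf is a partial assignment $\omega$ of charge at most $2R$. Let $P(\omega)$ be its probability under the owner model. Let $p_i$ be the conditional probability, given $\omega$ alone, that $j$ owns row $i$. If $\omega$ contains a one in row $i$, then $p_i=0$. If it contains $t_i$ zeros and no one, then $p_i=p/(1-t_ip)$.

Under $P_{I'}$, the leaf has probability $P(\omega)$. Under $P_I$, Bayes' rule gives probability $P(\omega)Z_\omega$, where

$$Z_\omega=\frac1q\sum_{k=1}^qL_\omega(x_k),\qquad L_\omega(x)=\prod_{i=1}^n\frac{\mathrm{Ber}(p_i)(x(i))}{\mathrm{Ber}(p)(x(i))}.$$

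Now fix any possible $\omega$ of charge at most $2R$, and let the columns $x_k$ be random. The variables $L_\omega(x_k)$ are independent and nonnegative with mean one. Their second moment is $\prod_i(1+\chi_i)$, where $\chi_i=(p_i-p)^2/(p(1-p))$. A row containing a one has $\chi_i\le2/B$. In any other row $1-t_ip\ge\delta/2$, so

$$\chi_i=\frac{t_i^2p^3}{(1-t_ip)^2(1-p)}\le\frac{8t_i}{\delta^2B^2}.$$

In both cases, $\chi_i$ is at most $8/(\delta^2B^2)$ times the row's charge. Thus $\mathbb EL_\omega^2\le q^{1/8}$. The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ and Chernoff's method give

$$\mathbb P(Z_\omega<1-\eta)\le\exp(-\eta^2q^{7/8}/2).$$

The value $Z_\omega$ depends on $\omega$ only through $(p_1,\dots,p_n)$, which takes at most $(B+1)^n$ values. Since $q\ge B^6$, we have $\eta^2q^{7/8}\ge10^{-4}Bq^{1/24}$. On the other hand, $n\log(B+1)+\log(1/\eta)=O(B\delta^{-2}\log^2q)$.

For large $C_\delta$, a union bound therefore shows that, with probability at least $1-\eta$, every such $\omega$ has $Z_\omega\ge1-\eta$. This covers the leaves of the decision tree, however the tree depends on the revealed entries. On that event, every leaf has at least $1-\eta$ times as much probability under $P_I$ as under $P_{I'}$. The total variation distance is at most $2\eta$. □

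*Proof of Theorem 4.* Consider a test with budget $m\le qR/40$. We first show that it rarely accumulates charge $R$ on the planted columns.

Fix distinct $j_0,j\in I$ and put $I'=I\setminus\{j\}$. The variable $W_{j_0}(\tau_{I'})$ lies in $[0,2R]$ and is a function of the data in Lemma 9. By (8),

$$\mathbb E_IW_{j_0}(\tau_I)\le\mathbb E_IW_{j_0}(\tau_{I'})\le\mathbb E_{I'}W_{j_0}(\tau_{I'})+4R\eta .$$

Remove all indices other than $j_0$ in turn, and use $P_{\{j_0\}}=P_\emptyset$. Writing $W_{j_0}$ for the final charge, we obtain

$$\mathbb E_{[B]}W_{j_0}(\tau_{[B]})\le\mathbb E_\emptyset W_{j_0}+4BR\eta .$$

Under $P_\emptyset$, the labels are independent of the run, and each read has expected charge at most two. Hence $\sum_j\mathbb E_\emptyset W_j\le2m/q$. Summing over $j_0$ and applying Markov's inequality gives

$$P_{[B]}\Big(\sum_jW_j\ge R\Big)\le\frac{2m}{qR}+4B^2\eta\le0.09 .$$

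Let $A_I$ be the event that the test accepts with $\sum_{j\in I}W_j<R$. For any $j\in I$ and $I'=I\setminus\{j\}$, we have $A_I\subseteq A_{I'}$. Lemma 9 gives $P_I(A_I)\le P_{I'}(A_{I'})+2\eta$. Removing all $B$ indices yields

$$P_{[B]}(\text{accept})\le P_\emptyset(\text{accept})+2B\eta+0.09\le P_\emptyset(\text{accept})+0.1.\tag{9}$$

By (7), a test solving task 1 would accept with probability at least $0.66$ under $P_{[B]}$ and at most $0.35$ under $P_\emptyset$. This contradicts (9).

For task 2, suppose a procedure has budget at most $qR/80$. Read its output bank on all base rows, and accept when $F(\widehat S)>\rho_B$. This costs at most $nB\le qR/80$ additional reads when $C_\delta$ is large. By (7), the resulting test again contradicts (9). Finally, $qR/80\ge c\,\delta^2KB\log K$. □

### A.6 Constant approximation ratios

**Proposition 10** (Cost of any constant ratio)**.** *Let $0<\rho<1$, $B\ge2$, $K\ge C_\rho B$, and $N\ge C_\rho H$. Then $Q_{\rm ad}(\rho)\ge c_\rho KB$ and $Q_{\rm ind}(\rho)\ge c_\rho KH$.*

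*Proof.* Set $\theta=\rho/8$. Plant one uniform column per group. Given these choices, entries are independent, with mean $1/B$ in planted columns and $\theta/B$ in the other group columns. With probability at least $0.99$, every bank is within $\theta$ of its mean. Then $F^\star\ge1/2$, and any bank of value at least $\rho F^\star\ge4\theta$ contains at least $2\theta B$ planted columns. A successful procedure therefore selects an expected fraction $s>\theta$ of the planted columns.

Let $L=4/\theta$ and $t>0$. At most $B/L$ groups contain more than $L$ output workflows. At most $B/L$ groups receive more than $Lm/B$ reads. Fix a group and condition on the planted columns in the other groups. For each column $k$ in the group, define two events:

- $A_k$: column $k$ is selected, it is read at most $t$ times, and at most $L$ columns of the group are selected.
- $A_k'$: column $k$ is requested more than $t$ times among the group's first $Lm/B$ reads.

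In any run, at most $L$ events $A_k$ and at most $Lm/(Bt)$ events $A_k'$ occur. Both events are determined while column $k$ has given at most $t$ answers.

Compare planting $k$ with planting nothing in this group. A read of $k$ has $\chi^2$-divergence at most $1/(\theta B)$. Applying (3) and averaging over $k$ and the groups gives

$$s\le\frac2L+e^{t/(2\theta B)}\Bigg(\sqrt{\frac Lq}+\sqrt{\frac{Lm}{Bqt}}\Bigg).$$

Take $t=\theta B$. For large $q$, the inequality $s>\theta$ forces $m\ge c_\rho KB$.

For an outcome-independent procedure, the reads are independent of the planted columns. The expected fraction of planted columns read more than $t$ times is thus at most $m/(Bqt)$. Using only the events $A_k$, with $t=\frac12\theta B\log q$, gives

$$s\le\frac1L+q^{1/4}\sqrt{\frac Lq}+\frac m{Bqt}.$$

For large $q$, the inequality $s>\theta$ forces $m\ge c_\rho KH$. □

*Proof of Corollary 5.* Here $H=\Theta(B\log K)$. The full-row bound and Markov's inequality give $Q_{\rm ad}(\rho)\le Q_{\rm ind}(\rho)=O_\delta(KH)$. Proposition 10 at ratio $\delta$ gives $Q_{\rm ind}(\rho)=\Omega_\delta(KH)$ and $Q_{\rm ad}(\rho)=\Omega_\delta(KB)$.

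If $\rho\ge\rho_B+\delta$, then $\rho(1-\delta)>\rho_B$. Task 2 of Theorem 4 gives $Q_{\rm ad}(\rho)=\Omega_\delta(KB\log K)$.

If $\rho\le\rho_B-\delta$, run HalvingBank with $\delta/12$ and $\delta/8$ in place of its parameters $\delta$ and $\varepsilon$. Since $F^\star\ge1/2$, its expected value is at least $(\rho_B-\delta/2)F^\star$. Its value never exceeds $F^\star$, so it reaches $(\rho_B-3\delta/4)F^\star$ with probability at least $\delta/4$. Among $\lceil8/\delta\rceil$ independent runs, one reaches this value with probability at least $5/6$.

Using $O_\delta(1)$ random rows, estimate all the output banks within $\delta/16$ with probability at least $5/6$. Return the bank with the best estimate. With probability at least $2/3$, its value is at least $(\rho_B-\delta)F^\star$. The total budget is $O_\delta(KB)$. □
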